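# Solving convex inequalities in finite time over time-varying directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper shows that speed-limited agents can solve any feasible system of convex inequalities exactly, in finite time, over a time-varying directed graph. Each agent moves at unit speed along the sum of a consensus term and a vector pointing to its own constraint set. No auxiliary state, clock, balance condition, Slater condition or error bound is needed. It suffices that the graph is strongly connected on recurring time windows, and that on these windows the weights are Hölder continuous with exponent above $1/2+\vartheta/\pi$, where $\vartheta$ bounds the sector angle of the Laplacian. Lipschitz weights always qualify. For undirected graphs the threshold is $1/2$, and a counterexample shows that it cannot be lowered. Within a long enough window, the settling time is at most a constant multiple of the time needed by fully informed agents, and the constant does not depend on the inequalities. The result extends to distributed constrained optimization.

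**Index Terms**—Multi-agent systems; convex inequalities; finite-time convergence; directed graphs; self-contracted curves.

## I. Introduction

Many coordination tasks for multi-agent systems (MASs) ask a group of vehicles to meet at a point that respects a private constraint of each vehicle. For convex constraints, this amounts to solving convex inequalities over a network. The asymptotic theory is well developed. Lu, Jing and Wang [1] proved that a continuous-time consensus and subgradient law with vanishing gain converges to a solution on balanced, jointly connected digraphs. Projection-based laws are studied in [2]–[4], and a fixed-point version in [5].

These results guarantee a solution only in the limit. At any finite time the agents may still disagree and violate their constraints, and the approach can be very slow when the constraint sets touch tangentially. This leaves open whether vehicles of bounded speed can actually arrive at a solution.

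Finite-time convergence is known in related settings. Normalized gradient flows and their use for consensus go back to Cortés [6], and signum consensus protocols in several dimensions are analyzed in [7]. Lin, Ren and Farrell [8] obtain finite-time optimization on undirected graphs by adding estimator states. Other designs rely on strong convexity or a Polyak–Łojasiewicz inequality [9]. General convex inequalities have no such growth property.

The obstacle is geometric. A curve of bounded speed that stops in finite time has finite length, and rescaling time does not change length. Bounded convex gradient curves have finite length because they are self-contracted [10]–[12]. The same holds for alternating projections onto two sets, observed once per cycle [13], and some relaxations of self-contractedness are treated in [14]. A consensus law on a digraph is not a gradient flow, however, and its vector field changes with the weights.

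In this note we normalize the projection law of [3] separately at each agent. We prove that the resulting MAS reaches an exact solution of every feasible system in finite time, on graphs that may be both unbalanced and time-varying. For undirected graphs we also determine the critical Hölder exponent of the weights. To our knowledge, the finite-time statement is new even for a fixed digraph. Unlike [1], it requires the graph to be strongly connected at some instants, and we show that this protocol cannot do without that.

The main step is a fractional regularity estimate for the normalized dynamics. The exponent $1/2$ and the use of fractional time derivatives have a linear precedent in J.-L. Lions' maximal regularity problem [15]–[17], although no result from that theory is used here.

Section II describes the model. Section III states and proves the main theorem. Section IV applies it to constrained optimization. Section V gives two counterexamples, and Section VI concludes.

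**Notation:** $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $P_Y$ is the projection onto a closed convex set $Y$. An $n\times n$ matrix acts on $(x_1,\dots,x_n)\in(\mathbb R^m)^n$ through the agent index. The imaginary unit is $\mathrm i$, the conjugate transpose of $\zeta$ is $\zeta^*$, and $\hat v(\xi)=\int e^{-\mathrm i\xi t}v(t)\,dt$.

## II. Problem formulation

### A. Basic graph theory

There are $n\ge2$ agents. At time $t$, agent $i$ gives weight $a_{ij}(t)$ to agent $j$, and $(j,i)$ is an edge when $a_{ij}(t)>0$. The Laplacian is defined by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$.

**Assumption 1.** The weights are measurable and $0\le a_{ij}(t)\le\bar a$.

If the graph is strongly connected, there is a unique positive vector $\nu$ with $\nu^TL=0$ and $\sum_i\nu_i=1$. The matrix $B=\operatorname{diag}(\nu)L$ has zero row and column sums, and
$$\operatorname{Re}\,\zeta^*B\zeta=\tfrac12\sum_{i,j}\nu_ia_{ij}|\zeta_i-\zeta_j|^2,\qquad \zeta\in\mathbb C^n. \tag{1}$$
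The *sector angle* of the graph is the largest value of $|\arg\zeta^*B\zeta|$ over nonconstant $\zeta$. It is $0$ for symmetric weights.

The sector angle never exceeds $\pi/2-\pi/n$. Indeed, the numbers $\nu_ia_{ij}$ form a circulation, so $B$ is a nonnegative combination of Laplacians of directed cycles of lengths $k\le n$. Each of these is normal, with nonzero eigenvalues $1-e^{2\pi\mathrm il/k}$, whose arguments are at most $\pi/2-\pi/k$ in absolute value.

Fix $\delta,H>0$, $\vartheta\in[0,\pi/2)$ and an exponent
$$\tfrac12+\tfrac\vartheta\pi<\alpha\le1. \tag{2}$$

**Definition 1.** An interval $[s,s+\tau]$ is a *regular window* if:

- (W1) the edges with $a_{ij}\ge\delta$ throughout the interval form a strongly connected graph $\mathcal G_\delta$;
- (W2) the sector angle is at most $\vartheta$ throughout the interval;
- (W3) $|a_{ij}(t)-a_{ij}(t')|\le H(|t-t'|/\tau)^\alpha$ for all $t,t'$ in the interval.

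A subinterval of a regular window is again regular. Different windows may have different graphs $\mathcal G_\delta$.

### B. Convex inequalities

Agent $i$ knows a convex function $g_i:\mathbb R^m\to\mathbb R$. The agents must agree on a point of
$$X=\bigcap_{i=1}^nX_i,\qquad X_i=\{y:g_i(y)\le0\}.$$

**Assumption 2.** $X$ is nonempty.

Put $r_i(y)=y-P_{X_i}(y)$ and $f_i(y)=\frac12|r_i(y)|^2$. The function $f_i$ is convex, and its gradient $r_i$ is $1$-Lipschitz. Hence the standard inequality
$$f_i(y')-f_i(y)-\langle r_i(y),y'-y\rangle\ge\tfrac12|r_i(y')-r_i(y)|^2 \tag{3}$$
holds for all $y,y'$.

### C. Speed-limited agents

The agents obey $\dot x_i=u_i$ with $|u_i|\le1$. We use the protocol
$$u_i=\frac{F_i}{|F_i|},\qquad F_i=\sum_ja_{ij}(t)(x_j-x_i)-r_i(x_i), \tag{4}$$
and call $F_i$ the *force* on agent $i$. Since (4) is discontinuous, we specify its solutions.

**Definition 2.** A *trajectory* of (4) is a Lipschitz curve $x:[0,\infty)\to(\mathbb R^m)^n$ such that:

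- (T1) $|\dot x_i|\le1$ and $\langle F_i,\dot x_i\rangle=|F_i|$ for all $i$ and almost all $t$;
- (T2) $\max_i|x_i(t)-z|$ is nonincreasing for every $z\in X$.

Condition (T2) prevents drift when forces vanish. Trajectories exist from every initial state. To see this, consider the saturated law $\dot x_i=F_i/\max\{|F_i|,\epsilon\}$, which is Lipschitz in $x$. Its solutions satisfy (T2), because $\langle F_i,x_i-z\rangle\le0$ for an agent farthest from $z$. They also satisfy $\langle F_i,\dot x_i\rangle\ge|F_i|-\epsilon$. As $\epsilon\to0$, a subsequence converges locally uniformly and its derivatives converge weakly. Every such limit is a trajectory.

We say that the MAS has *settled* at time $T$ if $x_1(T)=\dots=x_n(T)\in X$. By (T2), it then stays at rest. Even agents that know every inequality and every position need the time
$$R(t)=\min_{z\in X}\max_i|x_i(t)-z|$$
to settle from the state $x(t)$.

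## III. Main result

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C_*$, depending only on $m,n,\bar a,\delta,H,\alpha,\vartheta$, such that every trajectory of (4) has the following properties.*

*(a) If $[s,s+\tau]$ is a regular window and $\tau\ge C_*R(s)$, then the MAS has settled at time $s+C_*R(s)$.*

*(b) If, for some $\tau>0$, regular windows of length $\tau$ start at arbitrarily late times, then the MAS settles in finite time. The weights may be arbitrary outside these windows, subject to Assumption 1.*

Below, $c$ and $C$ denote positive constants with the same dependence as $C_*$. They may change from line to line. By the matrix-tree theorem, each $\nu_i$ is a ratio of polynomials in the weights, and both polynomials are bounded below under (W1). On a regular window we therefore have $\nu_i\ge c$, and $\nu$ and $B$ satisfy (W3) with $C$ in place of $H$.

Let $\bar x=\frac1n\sum_ix_i$, $q=(x_i-\bar x)_i$ and $r=(r_i(x_i))_i$. Define
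$$E=|q|^2+|r|^2,\qquad \Phi=\sum_i|F_i|,$$
$$d(t,y)=\max_i|x_i(t)-y|,\qquad \omega(y)=\max_i|r_i(y)|^2 .$$
The MAS has settled exactly when $E=0$. The function $\sqrt E$ is $C$-Lipschitz in time, and
$$E\le2nR^2,\qquad \omega(\bar x)\le2E,\qquad |\bar x-y|\le d(t,y)\le|\bar x-y|+\sqrt E. \tag{5}$$

The proof uses four lemmas. In the first three, all times lie in one regular window on which $E>0$. The first lemma shows that the agents cannot move far away from a point that is much closer to feasibility than they are.

**Lemma 1.** *(i) There is a constant $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $y\in\mathbb R^m$, some Lipschitz function $V$ satisfies*
$$d(t,y)^2\le V(t)\le d(t,y)^2+C\varepsilon E(t),$$
*and $\dot V\le-c\sqrt{\varepsilon E}$ at almost all times at which $\omega(y)\le c\varepsilon E$.*

*(ii) There is a constant $\theta\in(0,1/4]$ with the following property. Call $y$ admissible at time $t$ if $\omega(y)\le2\theta E(t)$. Then*
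$$E(t)\le C\,\Phi(t)\,d(t,y)\quad\text{if $y$ is admissible at $t$}, \tag{6}$$
$$d(t,y)\le d(s,y)+C\sqrt{E(s)}\quad\text{if $y$ is admissible throughout $[s,t]$}. \tag{7}$$

*Proof.* Put $U_i=|x_i-y|^2$ and
$$\rho_i=\sum_ja_{ij}|x_j-x_i|^2+|r_i(x_i)|^2,$$
$$e_i=\delta\sum_{j:(j,i)\in\mathcal G_\delta}|x_j-x_i|^2+|r_i(x_i)|^2,\qquad S=\sum_ie_i .$$
Then $e_i\le\rho_i$, $cE\le S\le CE$, $|\dot e_i|\le C\sqrt E$ and $|F_i|\le C\sqrt{\rho_i}$. Expanding the squares and using the convexity of $f_i$ gives
$$2\langle F_i,x_i-y\rangle\le\sum_ja_{ij}(U_j-U_i)-\rho_i+\omega(y). \tag{8}$$

Let $\Lambda=(n\bar a+1)/\delta$ and $G_{ik}=\Lambda^{n-l(k,i)}$, where $l(k,i)$ is the length of a shortest path from $k$ to $i$ in $\mathcal G_\delta$. If $i\ne k$, some $j$ has $a_{ij}\ge\delta$ and $G_{jk}=\Lambda G_{ik}$. Hence
$$\sum_ja_{ij}(G_{jk}-G_{ik})\ge(\delta\Lambda-n\bar a)G_{ik}\ge1 .$$
For $i=k$ the same sum is at least $-n\bar a\Lambda^n$. Define
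$$\beta_i=\varepsilon\sum_kG_{ik}e_k,\qquad V=\max_i(U_i+\beta_i).$$
The two-sided bound on $V$ is immediate. For small $\varepsilon$,
$$\sum_ja_{ij}(\beta_j-\beta_i)\ge\varepsilon S-\varepsilon(1+n\bar a\Lambda^n)e_i\ge\varepsilon S-\rho_i/2 .$$

Suppose that $\omega(y)\le\varepsilon S/2$, and let $i$ attain the maximum in $V$. Then $U_j-U_i\le\beta_i-\beta_j$ for all $j$, so (8) gives
$$2\langle F_i,x_i-y\rangle\le-\tfrac12(\varepsilon S+\rho_i)<0 .$$
In particular $F_i\ne0$. By (T1),
$$\dot U_i\le-\frac{\varepsilon S+\rho_i}{2|F_i|}\le-\frac{\sqrt{\varepsilon S\rho_i}}{|F_i|}\le-c\sqrt{\varepsilon E}.$$
On the other hand, $|\dot\beta_i|\le C\varepsilon\sqrt E$, which is less than half of $c\sqrt{\varepsilon E}$ for small $\varepsilon$. At almost every time, $\dot V=\dot U_i+\dot\beta_i$ for a maximizing $i$. This proves (i).

For small $\theta$, (7) follows from (i) with $\varepsilon=\varepsilon_0$. To obtain (6), multiply (8) by $\nu_i$ and sum. Since $\nu^TL=0$, we get $cE\le2\Phi\,d(t,y)+\omega(y)$, and the last term can be absorbed when $\theta$ is small. ∎

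By (5), the point $\bar x(s)$ is admissible at $t$ whenever $E(s)\le\theta E(t)$. Points of $X$ are always admissible.

The next lemma is the central estimate. It shows that the force must become small during any long interval of bounded $E$. Only this lemma uses (W2), (W3) and (2) directly.

**Lemma 2.** *If $E\le e$ on $[t_0-\ell,t_0]$, where $\ell>0$, then some $t^*$ in this interval satisfies*
$$\Phi(t^*)\le Ce/\ell,\qquad E(t^*)\ge E(t_0)-e/2 .$$

*Proof.* **Step 1: normalization.** Fix $\sigma$ with $\frac12+\frac\vartheta\pi<\sigma<\alpha$. Let $\eta\in(0,1]$ be a constant to be chosen in Step 3, and put $\lambda=\eta\ell/2$. Replace $x(t)$ by $\lambda^{-1}x(t_0+\lambda t)$, the weights by $a_{ij}(t_0+\lambda t)$, and $X_i$ by $\lambda^{-1}X_i$. This preserves (T1), divides $\Phi$ by $\lambda$, and divides $E$ by $\lambda^2$.

It therefore suffices to assume $E\le e$ on $[-2,0]$ and to find $t^*\in[-2,0]$ with $\Phi(t^*)\le Ce$ and $E(t^*)\ge E(0)-e/2$. Extend $x$ and the weights by constants on both sides of $[-2,0]$. For $h>0$ write
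$$\Delta_hv(t)=v(t+h)-v(t),\qquad D_hv=\Delta_hv-h\dot v .$$
By (W3),
$$|\Delta_hB|+|\Delta_h\nu|\le C\eta^\alpha\min\{1,h^\alpha\}. \tag{9}$$
Until $\eta$ is chosen, no constant depends on it.

**Step 2: a fractional form.** Let $d\mu=h^{-1-2\sigma}\,dt\,dh$ on $\mathbb R\times(0,\infty)$. Integrating first in $t$, define
$$[v]^2=\iint|\Delta_hv|^2\,d\mu,\qquad \mathcal Q(\varphi,v)=-\iint\langle\varphi,D_hv\rangle\,d\mu .$$
Since $1<2\sigma<2$, the classical formula
$$\int_0^\infty(e^{\mathrm i\xi h}-1-\mathrm i\xi h)\,h^{-1-2\sigma}dh=\Gamma(-2\sigma)(-\mathrm i\xi)^{2\sigma}$$
holds with absolute convergence, and $\Gamma(-2\sigma)>0$.

Let $\varphi,v$ be bounded and compactly supported, with $[\varphi]<\infty$ and $v$ Lipschitz. By Plancherel's theorem, $[v]^2$ is a constant multiple of $\int|\xi|^{2\sigma}|\hat v|^2d\xi$, and
$$\mathcal Q(\varphi,v)=\frac{\Gamma(-2\sigma)}{2\pi}\int|\xi|^{2\sigma}e^{\mathrm i\pi(1-\sigma)\operatorname{sgn}\xi}\,\hat\varphi^*\hat v\,d\xi .$$
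In particular,
$$|\mathcal Q(\varphi,v)|\le C[\varphi][v]. \tag{10}$$

Now suppose that $\sum_iv_i=0$ and take $\varphi=B(0)v$. By (1), (W1) and (W2), the number $\hat\varphi^*\hat v$ has modulus at least $c|\hat v|^2$ and argument at most $\vartheta$ in absolute value. Our choice of $\sigma$ gives $\pi(1-\sigma)+\vartheta<\pi/2$. Therefore
$$\mathcal Q(B(0)v,v)\ge c[v]^2 . \tag{11}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. For bounded Lipschitz $v$, the identity $\Delta_h(\chi v)=\chi\Delta_hv+v(\cdot+h)\Delta_h\chi$ gives
$$\Big|\Big(\iint\chi^2|\Delta_hv|^2d\mu\Big)^{1/2}-[\chi v]\Big|\le C\|v\|_\infty . \tag{12}$$
We also have
$$D_h(\chi v)=\chi D_hv+vD_h\chi+\Delta_h\chi\,\Delta_hv,\qquad |D_h\chi|\le C\min\{h^2,h\}.$$
Pair this identity with $\chi\varphi$, where $\varphi$ is bounded and $[\chi\varphi]<\infty$. Bound the last term by the Cauchy–Schwarz inequality and (12). The result is
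$$|\mathcal Q(\chi^2\varphi,v)-\mathcal Q(\chi\varphi,\chi v)|\le C\|\varphi\|_\infty\big([\chi v]+\|v\|_\infty\big). \tag{13}$$

**Step 3: regularity of $q$ and $r$.** No agent can advance along its present force faster than it does at present. Precisely, (T1) gives
$$\langle F_i,\Delta_hx_i\rangle\le h|F_i|=h\langle F_i,\dot x_i\rangle$$
for almost all $t\in[-2,0]$. For $t>0$ we have $D_hx_i=0$. Thus $\langle F_i,D_hx_i\rangle\le0$ almost everywhere on the support of $\chi$.

Write $f_i$ and $r_i$ for their values at $x_i(t)$. By (3),
$$\langle r_i,D_hx_i\rangle\le D_hf_i-\tfrac12|\Delta_hr_i|^2 .$$
Also $\nu_iF_i=-(Bq)_i-\nu_ir_i$, and $B$ has zero column sums. Multiply $\langle F_i,D_hx_i\rangle\le0$ by $\chi^2\nu_i$, sum over $i$, and integrate against $\mu$. We obtain
$$\mathcal Q(\chi^2Bq,q)+\sum_i\mathcal Q(\chi^2\nu_i,f_i)+\frac12\sum_i\iint\chi^2\nu_i|\Delta_hr_i|^2d\mu\le0. \tag{14}$$

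Put $Z=[\chi q]+[\chi r]$, which is finite because $q$ and $r$ are Lipschitz. We estimate the three terms of (14).

For the first term, the product rule, (9) and $\sigma<\alpha$ give
$$[(B-B(0))\chi q]\le C\eta^\alpha([\chi q]+\sqrt e). \tag{15}$$
Together with (10), (11) and (13), this yields
$$\mathcal Q(\chi^2Bq,q)\ge(c-C\eta^\alpha)[\chi q]^2-C\sqrt e\,(Z+\sqrt e).$$

For the second term, $|\Delta_hf_i|\le\sqrt e\,|\Delta_hr_i|$. Hence (12) and (9) give
$$[\chi f_i]\le C\sqrt e\,(Z+\sqrt e),\qquad[\chi\nu_i]\le C. \tag{16}$$
By (10) and (13), the second term is at most $C\sqrt e\,(Z+\sqrt e)$ in absolute value.

By (12), the third term is at least $c[\chi r]^2-Ce$.

Now fix $\eta$ so that $C\eta^\alpha\le c/2$ in the estimate of the first term. Then (14) gives $cZ^2\le C\sqrt e\,(Z+\sqrt e)$, and hence
$$Z\le C\sqrt e. \tag{17}$$

**Step 4: conclusion.** By (T1),
$$\int_{-2}^0\chi^2\sum_i\nu_i|F_i|\,dt=-\int\chi^2\Big(\langle Bq,\dot q\rangle+\sum_i\nu_i\dot f_i\Big)dt .$$
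Up to an error of at most $Ce$ from differentiating $\chi$, the right side equals
$$-\int\Big\langle\chi Bq,\frac{d}{dt}(\chi q)\Big\rangle dt-\sum_i\int\chi\nu_i\,\frac{d}{dt}(\chi f_i)\,dt .$$
Since $|\xi|\le1+|\xi|^{2\sigma}$, Plancherel's theorem gives
$$\Big|\int\langle\varphi,\dot v\rangle dt\Big|\le C(\|\varphi\|_2+[\varphi])(\|v\|_2+[v]).$$
Thus (15)–(17) imply $\int_{-1}^0\Phi\,dt\le Ce$.

Finally, Fourier inversion and the Cauchy–Schwarz inequality give $|v(t)-v(t')|\le C[v]\,|t-t'|^{\sigma-1/2}$. Apply this to $\chi q$ and $\chi r$ and use (17). It follows that $E\ge E(0)-e/2$ on an interval $[-c,0]\subset[-1,0]$. A minimizer $t^*$ of $\Phi$ on that interval has both required properties. ∎

The function $E$ need not decrease. The next lemma limits its growth.

**Lemma 3.** *There is a constant $K$ such that $E(t)\le KE(s)$ whenever $s\le t$.*

*Proof.* Let $K=\theta^{-2N}$, where $N$ is a large integer. The constants $C$ in this proof do not depend on $N$. Suppose that the claim fails for some $s$, and let $t$ be the first later time with $E(t)=KE(s)$. Put $e=E(t)$ and $\ell=t-s$. Since $\sqrt E$ is Lipschitz, $\sqrt e\le C\ell$.

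Lemma 2 gives $t^*\in[s,t]$ with $\Phi(t^*)\le Ce/\ell$ and $E(t^*)\ge e/2$. For $1\le j\le2N$, let $s_j$ be the last time in $[s,t^*]$ at which $E=\theta^je$. Then $s_{2N}<\dots<s_1$, and $E\ge\theta^je$ on $[s_j,t^*]$.

Some $j$ with $N\le j<2N$ satisfies $s_j-s_{j+1}\le\ell/N$. The point $y=\bar x(s_{j+1})$ is admissible throughout $[s_j,t^*]$. By (7), (5) and the speed bound,
$$d(t^*,y)\le\ell/N+C\sqrt{\theta^Ne}\le C(N^{-1}+\theta^{N/2})\,\ell .$$
But (6) at time $t^*$ gives $\ell\le C\,d(t^*,y)$. These inequalities are incompatible for large $N$. ∎

We use the following theorem of Stepanov and Teplitskaya [12, Theorem 3.1]. Let $\|\cdot\|$ be a norm on a finite-dimensional Euclidean space. If $\|A_j-A_l\|\le\|A_k-A_l\|$ whenever $0\le k\le j\le l\le N$, then $\sum_k|A_{k+1}-A_k|\le C'|A_N-A_0|$, where $C'$ depends only on the normed space.

**Lemma 4.** *Let $p_0,\dots,p_N\in\mathbb R^m$ and $\epsilon_k\ge0$ satisfy $|p_{k+1}-p_l|\le|p_k-p_l|+\epsilon_k$ for all $k<l$. Then*
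$$\sum_{k<N}|p_{k+1}-p_k|\le C\Big(|p_N-p_0|+\sum_{k<N}\epsilon_k\Big).$$

*Proof.* Give $\mathbb R^m\times\mathbb R$ the norm $\|(p,b)\|=|p|+|b|$, and put $A_k=(p_k,\sum_{j<k}\epsilon_j)$. The hypothesis says exactly that $\|A_{k+1}-A_l\|\le\|A_k-A_l\|$ for $k<l$. Apply the quoted theorem. ∎

*Proof of Theorem 1.* Part 1 proves (a), and Part 2 deduces (b).

**Part 1.** Let $[s,s']$ be a regular window on which $E>0$. We show that $s'-s\le CR(s)$. Since subintervals of regular windows are regular, this proves (a) with $C_*=2C$.

Put $E_k=\theta^kE(s)$, and let $t_k$ be the first time in $[s,s']$ at which $E=E_k$. Only finitely many of these levels are reached. Let $t_N$ be the last such time, and set $t_{N+1}=s'$. By Lemma 3,
$$E_{k+1}\le E\le KE_k\quad\text{on } I_k=[t_k,t_{k+1}],\qquad 0\le k\le N .$$
If $I_k$ has positive length, Lemma 2 gives $t_k^*\in I_k$ with $\Phi(t_k^*)\le CE_k/|I_k|$. Combining this with (6), we obtain
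$$|I_k|\le C\,d(t_k^*,y)\quad\text{for every $y$ admissible on $I_k$}. \tag{18}$$
Choose $z\in X$ with $d(s,z)=R(s)$. By (T2) and (18), every $I_k$ has length at most $CR(s)$. We use this bound only for the last two intervals.

Put $p_k=\bar x(t_k)$ for $k\le N$. If $k+2\le l\le N$, then $p_l$ is admissible throughout $I_k$. By (7) and (5),
$$d(t,p_l)\le|p_k-p_l|+C\sqrt{E_k},\qquad t\in I_k. \tag{19}$$
Taking $t=t_{k+1}$ gives
$$|p_{k+1}-p_l|\le|p_k-p_l|+C\sqrt{E_k},$$
and this also holds trivially for $l=k+1$. All the points $p_k$ lie within distance $R(s)$ of $z$, and $\sum_k\sqrt{E_k}\le CR(s)$ by (5). Lemma 4 therefore gives
$$\sum_{k<N}|p_{k+1}-p_k|\le CR(s).$$
For $k\le N-2$, apply (18) and (19) with $y=p_{k+2}$:
$$|I_k|\le C\big(|p_{k+1}-p_k|+|p_{k+2}-p_{k+1}|+\sqrt{E_k}\big).$$
Summing over $k$ and adding the last two intervals yields $s'-s\le CR(s)$.

**Part 2.** Suppose that the MAS never settles, so that $E>0$ at all times. Choose disjoint regular windows $[s_k,s_k+\tau]$ with $s_k\to\infty$, and fix $z\in X$. By (5) and (T2), $E\le2nR(0)^2$.

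Assume first that $E\ge e_0>0$ throughout infinitely many of these windows. On each of them, Lemma 1(i) with $y=z$ gives
$$d(s_k+\tau,z)^2\le d(s_k,z)^2+C\varepsilon R(0)^2-c\tau\sqrt{\varepsilon e_0}.$$
For a small fixed $\varepsilon$, this is a decrease by a positive amount independent of $k$. That is impossible, because $d(\cdot,z)$ is nonnegative and nonincreasing.

Hence $E\to0$ along a sequence of times tending to infinity. The trajectory is bounded, so along a subsequence $\bar x$ converges to some $z^*$. By (5), $z^*\in X$ and $d(\cdot,z^*)\to0$ along that subsequence. Then (T2) gives $R(t)\to0$. Thus $C_*R(s_k)\le\tau$ for large $k$, and (a) shows that the MAS settles. This contradiction proves (b). ∎

**Remark 1.** Since $\vartheta=\pi/2-\pi/n$ is always allowed, every exponent $\alpha\in(1-1/n,1]$ works on all digraphs. Theorem 1 covers the following cases in particular.

1. On a fixed strongly connected digraph, the settling time and the distance travelled by each agent are at most $C_*R(0)$.
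2. Suppose the graph switches among finitely many weighted digraphs with a positive dwell time. The MAS settles if some strongly connected graph recurs indefinitely.
3. Suppose the weights are Lipschitz. The MAS settles if, at a sequence of instants tending to infinity, the edges of weight at least $2\delta$ form a strongly connected graph.
4. For symmetric weights, the previous statement holds with any Hölder exponent $\alpha>1/2$.

## IV. Distributed optimization with convex inequality constraints

Suppose that agent $i$ also knows a convex cost $J_i:\mathbb R^m\to\mathbb R$, and consider the problem
$$\min\ \sum_{i=1}^nJ_i(y)\quad\text{subject to}\quad g_i(y)\le0,\ \ i=1,\dots,n. \tag{20}$$

**Assumption 3.** Problem (20) has an optimal solution, and some point satisfies all its inequalities strictly.

Let $\tilde J_i$ equal $J_i$ on $X_i$ and $+\infty$ elsewhere, and let $\tilde J_i^*$ be its convex conjugate. We enlarge the state to $(y,\lambda_1,\dots,\lambda_n,b_1,\dots,b_n)\in\mathbb R^{m+mn+n}$. Agent $i$ receives the closed convex set
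$$Y_i=\Big\{\sum_j\lambda_j=0,\quad\sum_jb_j=0,\quad\tilde J_i(y)+\tilde J_i^*(\lambda_i)\le b_i\Big\}.$$
This set depends only on $J_i$, $g_i$, the index $i$ and $n$.

**Theorem 2.** *Suppose that Assumptions 1 and 3 and the window hypothesis of Theorem 1(b) hold. Run (4) with the sets $Y_i$. Then the MAS settles in finite time, and the $y$-component of the common state is an optimal solution of (20).*

*Proof.* Let $y^*$ be optimal. By Assumption 3 and the subdifferential sum rule [18, Theorem 23.8], there are $\lambda_i\in\partial\tilde J_i(y^*)$ with $\sum_i\lambda_i=0$. Taking $b_i=\langle\lambda_i,y^*\rangle$ gives a point of $\bigcap_iY_i$. Theorem 1, applied to the inequalities $\operatorname{dist}(\cdot,Y_i)\le0$, shows that the MAS settles in this intersection.

At any point of the intersection and for every $y'$, Fenchel's inequality gives
$$\sum_i\tilde J_i(y)\le-\sum_i\tilde J_i^*(\lambda_i)\le\sum_i\big(\tilde J_i(y')-\langle\lambda_i,y'\rangle\big)=\sum_i\tilde J_i(y').$$
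Hence $y$ is optimal. ∎

The sum is minimized exactly, although the graph may be unbalanced and no agent knows its out-degree. The cost is a state of dimension $O(mn)$.

## V. Examples

The first example shows that the exponent $1/2$ cannot be lowered. The second shows that joint connectivity cannot replace (W1). Both are proved analytically.

**Example 1.** Let $0<\alpha<1/2$. We construct two agents in the plane that never settle. They are joined by an undirected edge whose weight satisfies $1\le a(t)\le2$ and $|a(t)-a(t')|\le2|t-t'|^\alpha$.

Choose an even integer $\kappa$ with $\kappa(1-2\alpha)/(1-\alpha)\ge5$, and put
$$g_1(\xi,\zeta)=\xi^\kappa-\zeta,\qquad g_2(\xi,\zeta)=\xi^\kappa+\zeta .$$
Then $X=\{0\}$. Both agents start at $(2^{-k_0},0)$, where $k_0$ is large.

Consider mirror-symmetric states $x_1=(\xi,\zeta)$, $x_2=(\xi,-\zeta)$ with $0<\xi\le2^{-k_0}$ and $0\le\zeta\le\xi^\kappa$. Write $P_{X_1}(x_1)=(\xi_1,\xi_1^\kappa)$ and $v=\xi_1^\kappa-\zeta$. Then
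$$\xi=\xi_1+\kappa\xi_1^{\kappa-1}v,\qquad 0<\xi_1\le\xi,\qquad 0\le v\le\xi^\kappa ,$$
and so $\xi_1^\kappa\ge\xi^\kappa/2$ for large $k_0$. The horizontal and vertical components of $F_1$ are
$$F^{\rm h}=-\kappa\xi_1^{\kappa-1}v,\qquad F^{\rm v}=v-2a\zeta .$$
This force never vanishes, and it points into the region at $\zeta=0$ and at $\zeta=\xi^\kappa$. As long as $\xi>0$, the trajectory is therefore unique and symmetric, it stays in the region, and $\xi$ is nonincreasing.

We define $a$ in consecutive stages $k=k_0,k_0+1,\dots$. In stage $k$, set
$$\gamma=2^{-k},\qquad w=(\gamma/2)^\kappa,\qquad p=(w/100)^{1/(1-\alpha)}\le w/100 .$$
Let $a$ be a triangular wave that rises from $1$ to $1+p^\alpha$ in time $p$ and then returns in time $p$. Use a whole number of periods, with total duration between $1$ and $2$. This gives the stated Hölder bound, and $|\dot a|=100/w$.

Consider a half-period of stage $k$ during which $\gamma/2\le\xi\le\gamma$. There are two cases.

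- If $\zeta\le w/20$ at some instant, then $\zeta\le3w/50$ throughout. Hence $F^{\rm v}\ge w/2-5\zeta\ge w/5\ge20p$.
- Otherwise $2|\dot a|\zeta\ge10$ throughout, while $|\dot v-2a\dot\zeta|\le5$. Hence $F^{\rm v}$ is monotone, with $|\dot F^{\rm v}|\ge5$.

In both cases $|F^{\rm v}(t)|\ge5|t-t_0|$ for some $t_0$ in the half-period. Also $|F^{\rm h}|\le b:=\kappa\gamma^{2\kappa-1}$, so
$$|\dot\xi|\le\min\{1,b/|F^{\rm v}|\}\le\sqrt{b/|F^{\rm v}|}.$$
Thus $\xi$ decreases by at most $2\sqrt{bp}$ during the half-period. By the choice of $\kappa$, we have $2\sqrt{bp}\le C'\gamma^2p$, where $C'$ depends only on $\kappa$ and $\alpha$.

Suppose that $\xi$ fell from $\gamma$ to $\gamma/2$ within stage $k$. Allowing for two incomplete half-periods, we would get $\gamma/2\le2C'\gamma^2+2p$, which is false for large $k_0$. By induction, $\xi\ge2^{-k}$ at the start of every stage $k$. The MAS therefore never settles.

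**Example 2.** Take three agents in the plane. Let $X_1$ and $X_3$ be lines through the origin at angle $\pi/4$, and let $X_2=\mathbb R^2$. Activate the undirected unit-weight edges $\{1,2\}$ and $\{2,3\}$ alternately on intervals of length one. This network is balanced and jointly connected in the sense of [1].

Start the agents at nonzero points of one closed sector of angle $\pi/4$ between the lines. Under the saturated law, each velocity is a nonnegative combination of the vectors $x_j-x_i$ and $P_{X_i}(x_i)-x_i$. The sector is therefore invariant.

Orient both lines toward the sector. While $\{1,2\}$ is active, the smaller of the coordinates of agents 1 and 2 along $X_1$ does not decrease, and the coordinate of agent 3 along $X_3$ is constant. The other phase is symmetric. In the sector, both coordinates of a point $y$ are at least $|y|/\sqrt2$. Hence $\min_i|x_i|$ falls by at most a factor $\sqrt2$ in each phase. This bound passes to every limit trajectory, so none of them reaches $X=\{0\}$ in finite time.

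## VI. Conclusion

A memoryless unit-speed protocol solves every feasible system of convex inequalities in finite time over time-varying, unbalanced digraphs with recurring regular windows. Within a long enough window it is time-optimal up to a factor that does not depend on the inequalities. After a dual lifting, it also solves constrained convex programs exactly. On undirected graphs, the critical Hölder exponent of the weights for this protocol is $1/2$.

The endpoint $\alpha=1/2$ remains undecided, as does the necessity of the term $\vartheta/\pi$ on digraphs. We have not estimated how $C_*$ grows with $m$ and $n$.
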